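\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rR}{\widetilde{\mathcal{R}}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\pad}{\mathrm{pad}}
\newcommand{\HDH}{\cH\Delta\cH}

\title{On the Sample Complexity of Robustness Transfer: An Exponential Gap for Convolutional Networks and a Sharp Threshold for VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

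\begin{document}
\maketitle

\begin{abstract}
On a single domain, adversarially robust learning is now known to need no more samples than standard learning. We prove that this fails across domains, for every learning algorithm. Consider convolutional ReLU networks with $m$ filters of constant size and global pooling, on inputs of length $D$. Suppose that the target risk of every network is at most a constant times its source risk. For the standard risk, $O(m\log(mD))$ source examples then suffice for transfer. For the $\ell_\infty$-robust risk, we show that $\Omega(mD)$ are necessary and $O(mD\log m)$ suffice. The same lower bound holds for the adversarial VC dimension of these networks, and for every form of adversarial training within the class. For general classes of VC dimension $d\ge2$, no number of source examples suffices, even when the standard and adversarial $\HDH$ discrepancies both vanish. We find the exact condition that repairs this: robustness transfers when no tuple of $2^d$ hypotheses can tell the domains apart, and $2^d-1$ is not enough. Finally, we determine the minimax rate when unlabeled target data are available.
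\end{abstract}

\section{Introduction}

In domain adaptation, a classifier is trained on a source distribution $\cS$ and used on a target distribution $\cT$. The classical theory~\cite{bendavid,mansour,hk} compares the two domains through the hypothesis class $\cH$. If they look alike to the members of $\cH$, then empirical risk minimization on the source succeeds on the target, with a sample size governed by the VC dimension.

Adversarial robustness is often lost when the domain changes. To explain this, Deng, Gazagnadou, Hong, Mahdavi and Lyu~\cite{deng} extended the classical theory to $\ell_\infty$ attacks. Write $B(x)=\{z:\|z-x\|_\infty\le\epsilon\}$. For the 0-1 loss, the two theories measure the distance between domains as follows.

\begin{definition}[$\HDH$ discrepancies~\cite{bendavid,mansour,deng}]\label{def:hdh}
\begin{align*}
\disc_{\HDH}(\cS,\cT)&=\sup_{h,h'\in\cH}\big|(\cS-\cT)\{x:h(x)\ne h'(x)\}\big|,\\
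\disc^{adv}_{\HDH}(\cS,\cT)&=\sup_{h,h'\in\cH}\big|(\cS-\cT)\{x:h(z)\ne h'(z)\text{ for some }z\in B(x)\}\big|.
\end{align*}
\end{definition}

Deng et al.\ bound the robust target risk using the adversarial discrepancy and an adversarial Rademacher complexity over $\HDH$. They argue that robustness is harder to transfer by comparing this complexity with its standard counterpart.

A comparison of two upper bounds leaves open that a different algorithm does better. On a single domain, this is what happens. The robust loss of a VC class can fail to converge uniformly~\cite{cullina,mhs}, and yet bagging learns every VC class robustly at the optimal standard rate~\cite{montasser,hs}. So the first question remains: \emph{is robustness harder to transfer than accuracy, whatever algorithm is used?} If it is, a second question follows: \emph{what must two domains share for robustness to transfer?}

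We answer both questions in the realizable setting.
\begin{itemize}
\item For a simple convolutional architecture under $\ell_\infty$ attacks, robustness multiplies the sample complexity of transfer by the \textbf{input dimension}, up to logarithmic factors (Theorem~\ref{thm:cnn}). With six filters, the cost rises from $O(\log D)$ to $\Theta(D)$. The lower bound holds for all learners, including improper ones that know the target marginal.
\item It follows that every learner that outputs such a network needs $\Omega(mD)$ examples to be robust even on its training domain (Corollary~\ref{cor:proper}). To our knowledge, this is the first neural network class for which adversarial training against a norm ball provably needs exponentially more examples than the VC dimension.
\item For general VC classes, transfer from source data alone can be \textbf{impossible} when both discrepancies are zero (Theorem~\ref{thm:lower}). In VC dimension $d$, the domains have to be compared through tuples of hypotheses, and the least tuple size that always works is \textbf{exactly $2^d$} (Theorem~\ref{thm:threshold}).
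\item With $n_\cS$ source examples, $n_\cT$ unlabeled target examples and discrepancy $\Delta$, the minimax robust target risk is of order $\min\{1,\Delta+d/n_\cS+d/n_\cT\}$ (Theorems~\ref{thm:lower} and~\ref{thm:unlabeled}). The upper bound needs only the standard discrepancy.
\end{itemize}

\section{Related Work}

\paragraph{Discrepancy Based Domain Adaptation}
Besides the $\HDH$ discrepancy, domains have been compared by the $\mathcal Y$-discrepancy~\cite{mohri}, localized discrepancies~\cite{zhang} and transfer exponents~\cite{hk}. Each of these looks at one or two hypotheses at a time. Theorem~\ref{thm:lower} applies to the robust 0-1 versions of all of them.

\paragraph{Generalization of Adversarially Robust Learning}
Norm-based bounds on the adversarial Rademacher complexity appear in~\cite{yin,awasthi,xiao}. Cullina et al.~\cite{cullina} introduced the adversarial VC dimension and showed that, for halfspaces and norm balls, it equals the VC dimension. They also constructed a class for which it is infinite, and Montasser, Hanneke and Srebro~\cite{mhs} constructed a class of VC dimension one with no proper robust learner. Both classes were designed for the purpose. Gaps between robust and standard learning of linear classifiers are known for particular families of distributions~\cite{schmidt,bjc}, but there the robust sample complexity stays within the VC bound. Montasser~\cite{montasser} and Hanneke and Shaeiri~\cite{hs} recently proved that improper robust learning has sample complexity linear in the VC dimension. Our upper bounds for VC classes use their leave-one-out argument.

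\paragraph{Robustness Transfer}
Shafahi et al.~\cite{shafahi} studied the transfer of robust models experimentally. The closest work to ours is~\cite{deng}, described above. Yang, Lee and Kim~\cite{tarot} bound the robust target risk by a standard source margin risk and a robust disparity discrepancy. Neither paper proves a lower bound against arbitrary learners.

\section{Problem Setup}

Inputs lie in a Euclidean space, and labels and classifiers take values in $\{\pm1\}$. For a distribution $\cP$ of labeled examples, the standard and robust risks are
\[
\cR_\cP(f)=\cP\{f(x)\ne y\},\qquad \rR_\cP(f)=\cP\{f(z)\ne y\text{ for some }z\in B(x)\}.
\]
The \emph{adversarial VC dimension} of $\cH$ is the VC dimension of its class of robust loss functions. An RERM is a minimizer over $\cH$ of the empirical robust risk. We make the usual measurability assumptions. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

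A \emph{transfer problem} is a pair $(\cS,\cT)$ such that $\rR_\cS(h^*)=\rR_\cT(h^*)=0$ for some $h^*\in\cH$. A learner knows $\cH$ and $\epsilon$, receives i.i.d.\ labeled source examples, and outputs a classifier $\hat f$. It may be randomized, and $\hat f$ need not lie in $\cH$. Its access to the target is specified in each result.

We use two notions of similarity between domains. The first is the robust version of having transfer exponent one~\cite{hk}.

\begin{definition}[Domination]
A transfer problem is $\Gamma$-dominated if $\rR_\cT(h)\le\Gamma\,\rR_\cS(h)$ for all $h\in\cH$.
\end{definition}

The second records everything that $r$ hypotheses can see of an example.

\begin{definition}[Discrepancy of order $r$]
For $\mathbf h=(h_1,\dots,h_r)\in\cH^r$, the \emph{view} of an example $(x,y)$ is the triple
$\big(y,\ \mathbf h(x),\ \{\mathbf h(z):z\in B(x)\}\big)$.
We let $\disc_r(\cS,\cT)$ be the supremum over $\mathbf h\in\cH^r$ of the total variation distance between the laws of the view under $\cS$ and under $\cT$.
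\end{definition}

This quantity is nondecreasing in $r$. Already $\disc_2$ bounds both discrepancies of Definition~\ref{def:hdh}. It also bounds $|\cR_\cS(h)-\cR_\cT(h)|$ and $|\rR_\cS(h)-\rR_\cT(h)|$ for every $h\in\cH$.

\section{Main Results}

\subsection{Robustness Transfer with Convolutional Networks}

An input $x\in(\R^\kappa)^D$ has $D$ positions and $\kappa$ channels. For a kernel size $k$, its windows are $x^{(t)}=(x_t,\dots,x_{t+k-1})\in\R^{\kappa k}$, where $1\le t\le D-k+1$. Let $\cH_m$ be the class of networks with $m$ filters $(w_j,b_j)\in\R^{\kappa k}\times\R$, defined by
\begin{equation}\label{eq:cnn}
h(x)=+1\iff\sum_{j=1}^m\sum_{t}\mathrm{ReLU}\big(\langle w_j,x^{(t)}\rangle+b_j\big)>0 .
\end{equation}
Thus $h(x)=+1$ when some filter is positive on some window. Max pooling, or arbitrary positive output weights, would give the same class.

Let $\cM_\epsilon(n)$ be the minimax value of $\E\,\rR_\cT(\hat f)$ over $\Gamma$-dominated problems for $\cH_m$, when the learner receives $n$ source examples and the exact input marginal of $\cT$. The case $\epsilon=0$ is standard domain adaptation.

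\begin{theorem}[Sample complexity of robustness transfer]\label{thm:cnn}
Fix $k\ge6$ and $\kappa\ge3$. There are constants $\Gamma_0,D_0,c,C$, depending only on $k$ and $\kappa$, such that for all $m\ge6$, $D\ge D_0$, $\Gamma\ge\Gamma_0$, $n\ge1$ and $\epsilon>0$,
\[
\cM_0(n)\le C\Gamma\,\frac{m\log(mD)\log(2n)}{n},
\]
whereas
\[
c\min\Big\{1,\frac{mD}{n}\Big\}\ \le\ \cM_\epsilon(n)\ \le\ C\Gamma\,\frac{mD\log(m)\log(2n)}{n}.
\]
For learners that receive only source data, the lower bound also holds on a family of problems in which one fixed network has zero standard risk on every source and every target.
\end{theorem}

The proof is given in Appendix~\ref{app:cnn}. It also shows that a fixed accuracy is reached with $O(m\log(mD))$ examples when $\epsilon=0$, and with $O(mD\log m)$ when $\epsilon>0$.

Take $m=6$. Standard transfer then needs $O(\log D)$ examples. By~\cite{montasser,hs}, so does robust learning on either domain from its own labeled data. Robustness transfer needs $\Theta(D)$ examples. The difficulty therefore comes from combining the attack with the change of domain. The last sentence of the theorem shows that it persists when the clean target labels are known in advance.

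\subsection{Consequences for Adversarial Training}

\begin{corollary}[Proper learning and adversarial VC dimension]\label{cor:proper}
Under the assumptions of Theorem~\ref{thm:cnn}, the following hold with constants depending only on $k$ and $\kappa$.
\begin{enumerate}
\item For every learner with outputs in $\cH_m$, there is a robustly realizable distribution $\cS$ on which $\E\,\rR_\cS(\hat f)\ge c\min\{1,mD/n\}$.
\item The adversarial VC dimension of $\cH_m$ lies between $cmD$ and $CmD\log m$. Its VC dimension is at most $Cm\log(mD)$.
\end{enumerate}
\end{corollary}

The first statement covers every surrogate loss, regularizer and optimizer. The lower bound in the second passes to every architecture that contains $\cH_m$. The first statement does depend on the width, as the next result shows.

\begin{proposition}[Wider networks]\label{prop:wide}
Let $\epsilon>0$ and $m'=(\kappa k+1)m$. There is a learner with outputs in $\cH_{m'}$ whose expected robust risk is at most $Cm\log(2nD)/n$ on every distribution that is robustly realizable by $\cH_m$. Here $C$ depends only on $k$ and $\kappa$.
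\end{proposition}

Both results are proved in Appendix~\ref{app:cor}. In particular, the standard transfer rate returns if domination is assumed for the wider class $\cH_{m'}$.

\subsection{Technical Novelty}

A large adversarial complexity shows that some hypothesis overfits. Theorem~\ref{thm:cnn} requires more, since domination is a statement about \emph{every} network in the class. The proof has three parts.

First, an attack on a positive example is a solution of a linear program. The filters supply its coefficients. The input chooses which filter applies at each window, and with what right-hand side. We arrange for this program to be feasible exactly when a hash of one filter weight $\theta$ equals zero. The hash oscillates $2^{\Omega(D)}$ times as $\theta$ varies, although the network is shallow. The program folds a parabola with the tent map, an idea drawn from~\cite{btn,yarotsky,beach}. Storing many bits in one weight is as in~\cite{bmm}.

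Second, we add examples that occupy all the filters. A network that is robust on them is committed to some value of $\theta$, and it fails on the source unless that value is close to the truth.

Third, the target depends on the leading bit of $\theta$, and $o(D)$ hash values say almost nothing about that bit.

The construction uses numbers with order $D$ bits of precision. This is unavoidable, because networks with $b$-bit weights form a class of size $2^{O(mb)}$.

\section{Extension to General VC Classes}

For general classes the gap is unbounded, even when the domains match exactly in every pairwise statistic. The learner now receives $n_\cS$ labeled source examples and $n_\cT$ unlabeled target examples. We use the convention $d/0=\infty$.

\begin{theorem}[Discrepancies of order below $2^d$ do not suffice]\label{thm:lower}
For every $d\ge2$ and $\epsilon>0$, there is a class $\cH$ on $\R$ of VC dimension $d$ with the following property. For all $n_\cS\ge1$, $n_\cT\ge0$, $\Delta\in[0,1]$ and every learner, some transfer problem satisfies $\disc_{2^d-1}(\cS,\cT)\le\Delta$ and
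\[
\E\,\rR_\cT(\hat f)\ge c\min\Big\{1,\ \Delta+\frac d{n_\cS}+\frac d{n_\cT}\Big\}.
\]
\end{theorem}

Take $d=2$, $\Delta=0$ and $n_\cT=0$. Both $\HDH$ discrepancies vanish, and every hypothesis has the same robust risk on the two domains. Still, no number of source examples brings the worst-case robust target risk below a constant. Hence no algorithm can replace the adversarial complexity terms in the bound of~\cite{deng} by a vanishing function of $d$ and $n_\cS$, using source data alone.

The order in Theorem~\ref{thm:lower} cannot be raised by one.

\begin{theorem}[Order $2^d$ suffices]\label{thm:threshold}
Let $\cH$ have VC dimension at most $d$, where $d\ge1$.
\begin{enumerate}
\item There are $c_d,C_d>0$, depending only on $d$, and a learner using only source data, such that on every transfer problem
\[
\E\,\rR_\cT(\hat f)\le C_d\big(\disc_{2^d}(\cS,\cT)+n_\cS^{-c_d}\big).
\]
\item For $r\ge C2^d$, there is a learner using only source data with $\E\,\rR_\cT(\hat f)\le\disc_r(\cS,\cT)+Cd/n_\cS$.
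\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:vc}. The class in Theorem~\ref{thm:lower} adapts those in~\cite{mhs} and in the oracle lower bound of~\cite{montasser}. The new step is to match the two domains exactly. The second part of Theorem~\ref{thm:threshold} follows quickly from the sparse votes of~\cite{montasser,hs}. The first part, which locates the threshold, rests on a new inequality (Lemma~\ref{lem:box}).

\section{Unlabeled Target Data Help Robustness Transfer}

With unlabeled target data, the adversarial discrepancy is not needed at all.

\begin{theorem}[Transfer from the standard discrepancy]\label{thm:unlabeled}
For every class of VC dimension at most $d$, where $d\ge1$, there is a learner such that on every transfer problem
\[
\E\,\rR_\cT(\hat f)\le C\Big(\disc_{\HDH}(\cS,\cT)+\frac d{n_\cS}+\frac d{n_\cT}\Big).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:unlabeled}. The learner pseudo-labels the target sample and then learns robustly from it, as is done on a single domain in~\cite{ahm}. By Theorem~\ref{thm:lower}, the rate is optimal under the assumption $\disc_r\le\Delta$, for every $2\le r<2^d$. The term $d/n_\cT$ is also the cost of learning robustly from scratch with labeled target data. In the worst case, then, the source supplies the labels, and robustness has to be learned again on the target.

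\section{Conclusion}

Robustness is statistically harder to transfer than accuracy. The learners that make robustness free on one domain must leave the hypothesis class, so a comparison of domains through that class does not control them. For the networks~\eqref{eq:cnn}, the price is a factor of the input dimension. For general VC classes it is unbounded, unless one has target data or compares the domains at order $2^d$.

Several questions remain. Our results concern the realizable case. Theorem~\ref{thm:cnn} assumes domination rather than a small two-sided discrepancy, and it does not cover output weights of both signs. We also do not know the best exponent $c_d$ in Theorem~\ref{thm:threshold}.

\appendix

\section{Useful Lemmas}

\begin{lemma}[Known facts]\label{lem:facts}
Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of VC dimension at most $v$, where $v\ge1$.
\begin{enumerate}
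\item[(a)] For any points $z_1,\dots,z_N$ and independent uniform signs $\sigma_i$, we have $\E\sup_{f\in\mathcal F}\sum_i\sigma_if(z_i)\le C\sqrt{vN}$~\cite{vershynin}.
\item[(b)] If a rule returns a member of $\mathcal F$ that vanishes on $n$ i.i.d.\ points, then the expected population mean of its output is at most $C\min\{v\log(2n)/n,\sqrt{v/n}\}$~\cite{anthony,vershynin}.
\item[(c)] For every finitely supported distribution $\mu$ on $\mathcal F$, there is a list of at most $C2^v$ members of $\mathcal F$ whose average is within $1/4$ of $\E_{f\sim\mu}f(z)$ at every point $z$~\cite{assouad,my}.
\item[(d)] In realizable learning of $\mathcal F$ from $n\ge3$ examples, the majority of three consistent hypotheses, fitted on disjoint thirds of the sample, has expected error at most $Cv/n$~\cite{majority}.
\item[(e)] Suppose a class has $P$ real parameters. Suppose also that its value at each point is determined by the signs of at most $s$ polynomials of degree at most $\delta$ in the parameters. Then its VC dimension is at most $CP\log(2s\delta)$~\cite{gj}.
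\end{enumerate}
\end{lemma}

Fix an RERM rule that depends only on the multiset of its examples. Given a sample, the \emph{bag} $\mu$ is the law of the RERM of a uniformly random subset of the sample. Put
\[
a_\mu(x,y)=\max_{z\in B(x)}\mu\{h:h(z)\ne y\}.
\]
The majority vote of $\mu$ is robustly correct wherever $a_\mu<1/2$. The next lemma is the argument of~\cite{hs} in the form we need; see also~\cite{montasser}.

\begin{lemma}[Bagging]\label{lem:bag}
Let $\cH$ have VC dimension at most $d$, and let $\eta=\inf_{h\in\cH}\rR_\cP(h)$. Build $\mu$ from $n$ examples drawn from $\cP$, and let $(x,y)\sim\cP$ be independent of them. Then for $0<\tau\le1$,
\[
\Prob\{a_\mu(x,y)\ge\tau\}\le\frac{2\eta}\tau+\frac{Cd}{\tau^2n}.
\]
\end{lemma}

\begin{pro}\end{pro}
\begin{proof}
Fix $n+1$ examples, and let $k^*$ be the least number of robust errors that a member of $\cH$ makes on them. Let $\mu_i$ be the bag built without example $i$, and let $I=\{i:a_{\mu_i}(x_i,y_i)\ge\tau\}$. For $i\in I$, fix a maximizing point $z_i\in B(x_i)$.

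Let $A$ be a uniformly random subset of the examples, with RERM $h_A$. Put $\sigma_i=1$ if $i\notin A$, and $\sigma_i=-1$ otherwise. Given $i\notin A$, the law of $h_A$ is $\mu_i$. Also, $h_A$ makes on average at most $k^*/2$ robust errors on $A$. By Lemma~\ref{lem:facts}(a),
\[
\frac{\tau|I|}2-\frac{k^*}2\le\E_A\sum_{i\in I}\sigma_i\mathbf 1\{h_A(z_i)\ne y_i\}\le C\sqrt{d|I|}\le\frac{\tau|I|}4+\frac{C^2d}\tau .
\]
So $|I|\le2k^*/\tau+4C^2d/\tau^2$. For i.i.d.\ examples, the probability in the lemma equals $\E|I|/(n+1)$, and $\E k^*\le(n+1)\eta$.
\end{proof}

\section{Proofs for Convolutional Networks}\label{app:cnn}

In this appendix, constants may depend on $k$ and $\kappa$.

\subsection{Proof of the upper bounds of Theorem~\ref{thm:cnn}}\label{app:upper}

The class has $m(\kappa k+1)$ parameters. The value $h(x)$ is determined by the signs of at most $mD$ linear functions of them. By Lemma~\ref{lem:facts}(e), the VC dimension is at most $Cm\log(mD)$.

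On a negative example, the robust loss is determined by the signs of the filters at the corners of the boxes around its windows. These are at most $2^{\kappa k}mD$ linear functions of the parameters.

On a positive example $x$, the robust loss is one exactly when the polytope
\[
\{z\in B(x):\langle w_j,z^{(t)}\rangle+b_j\le0\text{ for all }j,t\}
\]
is nonempty. It has $N=\kappa D$ variables and at most $(m+2)N$ inequalities. It is nonempty if and only if some $N$ of the inequalities, taken as equations, form a nonsingular system whose solution satisfies the others. By Cramer's rule, this is determined by the signs of at most $\binom{(m+2)N}{N}((m+2)N+1)$ determinants, each of degree at most $N+1$ in the parameters. The logarithm of this count is $O(D\log m)$. So the adversarial VC dimension is at most $CmD\log m$.

Both upper bounds follow by applying Lemma~\ref{lem:facts}(b) to an RERM on the source, and then using domination. \qed

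\subsection{A linear program that hashes a weight}

Let $\Lambda(g)=\min\{2g,2-2g\}$ be the tent map on $\R$, and let $\Lambda^L$ be its $L$-th iterate. It maps $[0,1]$ into itself, and
\begin{equation}\label{eq:tent}
\Lambda(g)^2-2\Lambda(g)=4g^2-4g .
\end{equation}
Fix $\theta\in[0,1]$ and $a,\beta\in[0,1/2]$. We define a system $\mathrm{LP}(\theta;a,\beta)$ in real variables $u_t$, with one inequality on each line $t\ge1$. Abbreviate $e_\ell=u_{3\ell+3}$ and $g_\ell=-u_{3\ell+5}$. The lines are as follows, where $0\le\ell<L$:
\[
\begin{array}{rl@{\qquad\quad}rl}
1:&u_1\le a^2, & 3\ell+8:&e_{\ell+1}-2g_{\ell+1}-4e_\ell+4g_\ell\le0,\\
2:&u_2-\theta u_1\le2a\beta, & 3\ell+9:&g_{\ell+1}-2g_\ell\le0,\\
3:&u_3-\theta u_2\le\beta^2, & 3\ell+10:&g_{\ell+1}+2g_\ell\le2,\\
4:&u_4\le-a, & 3L+8:&-e_L\le-1/4,\\
5:&u_5-\theta u_4\le-\beta, & \text{any other }t:&u_t\le1 .
\end{array}
\]
The left side of line $t$ is always one of six forms:
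\begin{equation}\label{eq:forms}
\begin{gathered}
u_t-\theta u_{t-1},\qquad u_t,\qquad -u_{t-5},\qquad -u_{t-1}+2u_{t-4},\\
-u_{t-2}-2u_{t-5},\qquad 2u_t+u_{t-2}-4u_{t-3}-4u_{t-5}.
\end{gathered}
\end{equation}
Only the first form involves $\theta$. The right side $\rho_t$ does not involve $\theta$, and $|\rho_t|\le2$. Define the hash
\[
\chi_\theta(a,\beta)=\mathbf 1\{\Lambda^L(a\theta+\beta)<1/2\}.
\]

\begin{lemma}\label{lem:lp}
If $\chi_\theta(a,\beta)=0$, then $\mathrm{LP}(\theta;a,\beta)$ has a solution with all $|u_t|\le1$. If $\chi_\theta(a,\beta)=1$, it has no real solution.
\end{lemma}

\begin{proof}
Let $\gamma=a\theta+\beta\in[0,1]$. Suppose first that $\Lambda^L(\gamma)\ge1/2$. Solve lines 1--5 with equality, so that $e_0=\gamma^2$ and $g_0=\gamma$. Set $g_\ell=\Lambda^\ell(\gamma)$ and $e_\ell=g_\ell^2$ for $\ell\le L$, and set the other variables to zero. By~\eqref{eq:tent} this is a solution, and its entries lie in $[-1,1]$.

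Conversely, take any solution. Since $\theta\ge0$, lines 1--5 give $e_0\le\gamma^2$ and $g_0\ge\gamma$. Define continuous piecewise linear functions on $\R$ by
\[
\varphi_L\equiv\tfrac14,\qquad\varphi_\ell(g)=g+\tfrac14\big[\varphi_{\ell+1}(\Lambda(g))-2\Lambda(g)\big].
\]
If $\varphi_{\ell+1}$ has slopes in $[0,2]$, then the bracket has slopes in $[-4,4]$. So every $\varphi_\ell$ has slopes in $[0,2]$. In particular, $\varphi_\ell(g)$ is nondecreasing and $\varphi_\ell(g)-2g$ is nonincreasing.

We claim that $e_\ell\ge\varphi_\ell(g_\ell)$. This holds for $\ell=L$. If it holds for $\ell+1$, then, since $g_{\ell+1}\le\Lambda(g_\ell)$,
\[
e_\ell\ge g_\ell+\tfrac14[e_{\ell+1}-2g_{\ell+1}]\ge g_\ell+\tfrac14[\varphi_{\ell+1}(g_{\ell+1})-2g_{\ell+1}]\ge\varphi_\ell(g_\ell).
\]
Finally, \eqref{eq:tent} gives $\varphi_\ell(g)-g^2=\frac14[\varphi_{\ell+1}(\Lambda(g))-\Lambda(g)^2]$. Therefore
\[
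\gamma^2\ge e_0\ge\varphi_0(g_0)\ge\varphi_0(\gamma)=\gamma^2+4^{-L}\big(\tfrac14-\Lambda^L(\gamma)^2\big),
\]
and so $\Lambda^L(\gamma)\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:hash}
Let $L\ge32$. Let $P_\theta$ be the uniform law on $[0,1/2]^2$ conditioned on $\chi_\theta=1$.
\begin{enumerate}
\item[(a)] If $\theta,\theta'\in[0,1]$ and $|\theta-\theta'|\ge1/8$, then $P_\theta\{\chi_{\theta'}=0\}\ge1/4$.
\item[(b)] Let $y$ be a uniform sign. Draw $\theta$ uniformly from $[0,1/4]$ if $y=-1$, and from $[3/4,1]$ if $y=1$. Every guess of $y$ from $N\le L/4$ independent draws from $P_\theta$ is wrong with probability at least $3/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the distance to the nearest integer. On $[0,1]$ we have $\Lambda^L(\gamma)=2\|2^{L-1}\gamma\|$. Let $(a,\beta)$ be uniform. Then $2^{L-1}\beta$ is uniform modulo one, so $\E\chi_\theta=1/2$ and $P_\theta$ has density $2\chi_\theta$.

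Two halves of $\R/\mathbb Z$ that differ by a shift $\xi$ overlap in measure $1/2-\|\xi\|$. Hence $\E\chi_\theta\chi_{\theta'}$ is the average of $1/2-\|\xi\|$ over $0\le\xi\le2^{L-2}|\theta-\theta'|$. Since $|\int_0^Y(1/4-\|\xi\|)\,d\xi|\le1/32$ for all $Y$, we get
\begin{equation}\label{eq:corr}
4\,\E\chi_\theta\chi_{\theta'}\le1+\min\Big\{1,\frac{2^{-L-1}}{|\theta-\theta'|}\Big\}.
\end{equation}
In case (a), this gives $P_\theta\{\chi_{\theta'}=1\}=2\E\chi_\theta\chi_{\theta'}\le3/4$.

For (b), fix $y$. The second moment of the density of the $N$ draws, relative to the uniform law, is $\E_{\theta,\theta'}(4\E\chi_\theta\chi_{\theta'})^N$. Here $\theta$ and $\theta'$ are independent and uniform on an interval of length $1/4$. They are within $2^{-L/2}$ of each other with probability at most $8\cdot2^{-L/2}$. By~\eqref{eq:corr}, the second moment is at most
\[
(1+2^{-L/2})^{L/4}+8\cdot2^{-L/2}\,2^{L/4}\le1+\tfrac1{16}.
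\]
So, for either value of $y$, the law of the data is within $1/8$ of uniform in total variation. The two laws are then within $1/4$ of each other, and the error probability is at least $(1-1/4)/2$.
\end{proof}

\subsection{The hard transfer problems}

Rescale the inputs so that $\epsilon=1$. Put $L=\lfloor(D-k-7)/3\rfloor$, so that there are at least $3L+8$ windows. Choose $D_0$ so that $L\ge\max\{32,D/6\}$.

\paragraph{The networks.}
Call the first three channels \emph{work}, \emph{selector} and \emph{offset}. For a window $p$, let $u(p)$ be its work coordinates. Let $s(p)$ and $o(p)$ be the selector and offset at its last position, and let $\mathbf o$ be the unit vector of the coordinate $o$. We identify $u_t$ with the work coordinate at the last position of window $t$. Since $k\ge6$, each form in~\eqref{eq:forms} is a linear function of a window.

Split $\{1,\dots,m\}$ into $K=\lfloor m/6\rfloor$ groups, each of size between 6 and 11. Fix $\boldsymbol\theta\in[0,1]^K$. In group $i$, one index is \emph{free} and carries the form $u_t-\theta_iu_{t-1}$. The other indices carry the other five forms, each at least once. Let $A_j$ be the form carried by $j$, and let $M=10^4$. The network $h_{\boldsymbol\theta}\in\cH_m$ has the filters
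\[
f_j(p)=A_j(u(p))+\frac jm\,s(p)+o(p)-Mj^2=:\langle w_j,p\rangle-Mj^2 .
\]
Note that $\|w_j\|_1\le13$. For a free index we write $w_j(\theta)$, and then $2\le\|w_j(\theta)\|_1\le4$. Let $\sigma_j$ be the sign vector of $w_j$, taken at $\theta=1$ for a free index. Then $\langle w_j,\sigma_j\rangle=\|w_j\|_1$ for all $\boldsymbol\theta$.

\paragraph{The cells.}
For an integer $j$, let $q_j$ be the window with $s=2Mmj$, $o=-Mj^2$, and all other coordinates zero. Put $q_j^\pm=(q_j+q_{j\pm1})/2$ and $q_\bot=-M\mathbf o$. Then
\[
f_{j'}(q_j)=-M(j-j')^2,\qquad f_{j'}(q_j^\pm)\le-M/2,\qquad f_{j'}(q_\bot)\le-M .
\]
Let $Q$ be the centered box of windows whose coordinates $u$, $s$ and $o$ have absolute value at most $200$, and whose other coordinates have absolute value at most $3Mm^2$. We call $q_j+Q$ \emph{cell $j$}.

If $v$ is within $\ell_\infty$ distance 2 of $Q$, then $|\langle w_{j'},v\rangle|\le13\cdot202<M/2$. For such $v$,
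\begin{equation}\label{eq:cells}
\begin{gathered}
f_j(q_j+v)=\langle w_j,v\rangle,\qquad f_{j'}(q_j+v)<0\quad\text{for }j'\ne j,\\
f_{j'}(q_j^\pm+v)<0\quad\text{and}\quad f_{j'}(q_\bot+v)<0\quad\text{for all }j'.
\end{gathered}
\end{equation}
Define $N_j=\{v\in Q:\langle w_j,v\rangle\le0\text{ for all }\boldsymbol\theta\}$. This is $Q$ cut by one halfspace, or by the two halfspaces for $\theta=0$ and $\theta=1$ if $j$ is free. Its number of vertices is bounded in terms of $k$ and $\kappa$.

For a window $p$, let $\pad(p)$ be the input that starts with $p$, and whose later positions have offset $-M$ and all other channels zero. Suppose the work coordinates of $p$ are at most 201 in absolute value. Then every $f_j$ is negative on all later windows of every perturbation of $\pad(p)$, so the first window alone decides the output of $h_{\boldsymbol\theta}$.

\paragraph{Anchors.}
The \emph{anchors} of a group are the following examples, for each of its indices $j$:
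\begin{enumerate}
\item[(A1)] $\pad(q_j+v-\sigma_j)$ with label $-1$, for every vertex $v$ of $N_j$;
\item[(A2)] $\pad(q+v)$ with label $-1$, for $q\in\{q_j^-,q_j^+,q_\bot\}$ and every vertex $v$ of $Q$;
\item[(A3)] $\pad(q_j+\mathbf o/32+\sigma_j)$ with label $+1$.
\end{enumerate}
They do not depend on $\boldsymbol\theta$, and a group has at most $V=V(k,\kappa)$ of them. Over the unit box around the first window, the maximum of $f_j$ in (A1) is $\langle w_j,v\rangle\le0$, and its minimum in (A3) is $1/32$. Together with~\eqref{eq:cells}, this shows that every $h_{\boldsymbol\theta}$ is robustly correct on all anchors. It is also robustly correct on the \emph{null example} $(\pad(q_\bot),-1)$.

\paragraph{Programs.}
The \emph{program} $x_i(a,\beta)$ has label $+1$ and is defined as follows. For each window $t$, let $j$ be an index of group $i$ that carries the form of line $t$. The last position of window $t$ has selector $2Mmj+1$ and offset $-Mj^2-\rho_t+1$. All other coordinates of the input are zero.

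For any perturbation $z$ of this input,
\[
f_j(z^{(t)})\ge A_j(u(z^{(t)}))-\rho_t .
\]
So if $h_{\boldsymbol\theta}(z)=-1$, then the work channel of $z$ solves $\mathrm{LP}(\theta_i;a,\beta)$. By Lemma~\ref{lem:lp}, $h_{\boldsymbol\theta}$ is robustly correct on the program whenever $\chi_{\theta_i}(a,\beta)=1$.

\paragraph{Tests.}
From now on, $|\theta_i-1/2|\ge1/4$ and $y_i=\operatorname{sign}(\theta_i-1/2)$. Let $j$ be the free index of group $i$. Let $v^*$ be zero except for its last two work coordinates, which are $(-1,-1/2)$. Then $\langle w_j(\theta),v^*\rangle=\theta-1/2$. The \emph{test} of group $i$ has label $y_i$. We use two versions of its input:
\[
\text{(I)}\quad\pad(q_j+160v^*),\qquad\qquad\text{(II)}\quad\pad(q_j+v^*+y_i\sigma_j).
\]
In either version, if $q_j+v$ is the first window of a perturbation of the test, then $v\in Q$ and
\begin{equation}\label{eq:test}
y_i\langle w_j(\theta'),v\rangle>1/8\qquad\text{for all }\theta'\in[0,1]\text{ with }|\theta'-\theta_i|<1/8 .
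\end{equation}
Indeed, the left side exceeds $160/8-4$ in (I), and it is at least $y_i(\theta'-1/2)$ in (II). In particular, $h_{\boldsymbol\theta}$ is robustly correct on the tests.

\paragraph{The domains.}
Let $\alpha=\min\{1,KL/(8n)\}$. With probability $1-\alpha$, both domains output the null example. Otherwise they choose a uniform group $i$ and proceed as follows.
\begin{itemize}
\item The source outputs, with equal probability, a uniform anchor of group $i$ or a program $x_i(a,\beta)$ with $(a,\beta)\sim P_{\theta_i}$.
\item The target outputs the test of group $i$.
\end{itemize}
We have shown that $h_{\boldsymbol\theta}$ has zero robust risk on both domains.

\subsection{The problems are dominated}

\begin{lemma}\label{lem:dom}
In both versions, $\rR_\cT(h)\le24V\,\rR_\cS(h)$ for every $h\in\cH_m$.
\end{lemma}

\begin{proof}
Say that a group is \emph{passed} if $h$ is robustly correct on all its anchors, and \emph{failed} otherwise. Say that a filter of $h$ is \emph{attached} to a cell if it is positive somewhere on that cell.

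\medskip\noindent\textbf{Step 1: passed groups occupy filters.}
Let $j$ belong to a passed group. By (A1), (A2) and convexity, all filters of $h$ are nonpositive on
\begin{equation}\label{eq:neg}
q_j+N_j,\qquad[q_j^-,q_j^+]+Q,\qquad q_\bot+Q .
\end{equation}
The input $\pad(q_j+\mathbf o/32)$ is a perturbation of (A3), and its later windows lie in $q_\bot+Q$. So some filter of $h$ is positive at $q_j+\mathbf o/32$, and is attached to cell $j$.

A filter attached to cell $j$ is attached to no other cell. To see this, write $q_{j+\delta}=q_j+\delta X+\delta^2Y$, with vectors $X,Y$ that do not depend on $\delta$. For an integer $\delta\ne0$, put $\lambda=1/(2\delta^2)$. Then
\[
(1-\lambda)q_j+\lambda q_{j+\delta}=q_j+\frac X{2\delta}+\frac Y2\in[q_j^-,q_j^+].
\]
So every segment from cell $j$ to cell $j+\delta$ meets the second set in~\eqref{eq:neg}. An affine function that is nonpositive there cannot be positive at both ends.

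Call a passed group \emph{rigid} if exactly one filter is attached to its free cell. Let $K_0$ be the number of failed groups. There are $m$ filters and $m$ cells, and the failed groups contain at most $11K_0$ cells. Hence at most $11K_0$ passed groups are not rigid.

\medskip\noindent\textbf{Step 2: a rigid group commits to a weight.}
Let group $i$ be rigid, with free index $j$ and attached filter $F$. Then $F\le0$ on $q_j+N_j$, and $F(q_j+\mathbf o/32)>0$. By linear programming duality, there are $\lambda_0,\lambda_1\ge0$ such that
\[
F(q_j+v)\le\lambda_0\langle w_j(0),v\rangle+\lambda_1\langle w_j(1),v\rangle\qquad\text{for all }v\in Q .
\]
They are not both zero. Rescale $F$ so that $\lambda_0+\lambda_1=1$, and put $\theta_i'=\lambda_1$. The affine function $\psi(v)=\langle w_j(\theta_i'),v\rangle-F(q_j+v)$ is nonnegative on $Q$, and $\psi(\mathbf o/32)<1/32$. Now
\[
\psi(0)+\psi(\mathbf o/16)=2\psi(\mathbf o/32),\qquad\psi(v)+\psi(-v)=2\psi(0).
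\]
Therefore $\psi<1/8$ on $Q$. That is,
\begin{equation}\label{eq:pin}
\langle w_j(\theta_i'),v\rangle-\tfrac18<F(q_j+v)\le\langle w_j(\theta_i'),v\rangle\qquad\text{for all }v\in Q .
\end{equation}

\medskip\noindent\textbf{Step 3: an accurate weight passes the test.}
Suppose that $|\theta_i'-\theta_i|<1/8$, and consider any perturbation of the test. By~\eqref{eq:test} and~\eqref{eq:pin}, $F$ has sign $y_i$ on its first window. The other filters are nonpositive there, since they are not attached to the free cell. All later windows lie in $q_\bot+Q$. So $h$ is robustly correct on the test.

\medskip\noindent\textbf{Step 4: an inaccurate weight fails on the source.}
Suppose that $|\theta_i'-\theta_i|\ge1/8$. By Lemmas~\ref{lem:hash}(a) and~\ref{lem:lp}, with probability at least $1/4$ over $(a,\beta)\sim P_{\theta_i}$, the system $\mathrm{LP}(\theta_i';a,\beta)$ has a solution with entries in $[-1,1]$. Perturb $x_i(a,\beta)$ by writing this solution in the work channel, and by lowering the selector and offset at the end of each window by one.

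Window $t$ then equals $q_{j'}+v$, where $j'$ is the index used for line $t$ and $v\in Q$ has $s(v)=0$ and $o(v)=-\rho_t$. If $j'$ is not free, line $t$ says that $v\in N_{j'}$. Then no filter is positive on the window, by~\eqref{eq:neg}. If $j'$ is free, line $t$ says that $\langle w_{j'}(\theta_i'),v\rangle\le0$. Then no filter is positive, by~\eqref{eq:pin} and rigidity. So $h$ outputs $-1$, which is a robust error.

\medskip\noindent\textbf{Step 5: counting.}
Let $K_1$ be the number of rigid groups covered by Step~4. The null example contributes equally to both risks. The other examples contribute at most $\frac\alpha K(12K_0+K_1)$ to $\rR_\cT(h)$, and at least $\frac\alpha K\big(\frac{K_0}{2V}+\frac{K_1}8\big)$ to $\rR_\cS(h)$.
\end{proof}

\subsection{Proof of the lower bound of Theorem~\ref{thm:cnn}}

Take $\Gamma_0=24V$, and draw the pairs $(y_i,\theta_i)$ independently as in Lemma~\ref{lem:hash}(b). In version (I), the target marginal does not depend on $\boldsymbol\theta$, so it tells the learner nothing.

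Fix a group $i$. The number of its programs in the sample has mean at most $L/16$. So it is at most $L/4$ with probability at least $3/4$. This number and the rest of the sample are independent of $(y_i,\theta_i)$. By Lemma~\ref{lem:hash}(b), every guess of $y_i$ is wrong with probability at least $\frac34\cdot\frac38>\frac14$.

The value of $\hat f$ at the test input is such a guess. Hence
\[
\E\,\rR_\cT(\hat f)\ge\frac\alpha4\ge c\min\Big\{1,\frac{mD}n\Big\}
\]
on average over $\boldsymbol\theta$, and therefore for some $\boldsymbol\theta$.

For the last assertion, use version (II). The point $\pad(q_j+v^*)$ is a perturbation of the test for both values of $y_i$. So the same argument applies to a learner that sees only source data. It remains to check that any one network $h_{\boldsymbol\theta'}$ labels all clean examples of all these problems correctly. We have seen this for the anchors and the null example. On a program, the filter for line 1 has value $1+j/m-a^2>0$. On a test, $y_i$ times the value of the free filter is at least $\|w_j\|_1-1/2>0$, and the other filters are negative. \qed

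\subsection{Proofs of Corollary~\ref{cor:proper} and Proposition~\ref{prop:wide}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:proper}]
On the hard problems, an output $\hat f\in\cH_m$ satisfies $\rR_\cS(\hat f)\ge\rR_\cT(\hat f)/\Gamma_0$. This gives the first statement. Let $v$ be the adversarial VC dimension, and apply that statement to RERM with $n=mD$. Lemma~\ref{lem:facts}(b) gives $c\le C\sqrt{v/(mD)}$. The upper bounds were proved in Appendix~\ref{app:upper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
The idea is related to the halfspace containers of~\cite{bkms}. If the sample has no negative example, output the constant $+1$. Otherwise, let $Z$ be the set of corners of the $\epsilon$-boxes around all windows of the negative examples. Its convex hull is a full-dimensional polytope in $\R^{\kappa k}$.

Every filter of an RERM is nonpositive on this polytope. By Farkas' lemma and Carath\'eodory's theorem, it is a nonnegative combination of at most $\kappa k+1$ facet inequalities. Replace each filter by these. The new network is still robustly correct on the negative examples, and it is positive wherever the old one was. So it makes no robust training errors.

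Each facet inequality is specified, up to scale, by $\kappa k$ points of $Z$ and a sign. Each point is specified by a training example, a window and a corner. The network is thus determined by $O(m)$ examples and $O(m\log(2D))$ further bits, which gives $(2nD)^{O(m)}$ possible descriptions. For each description, the probability that the network has robust risk above $\tau$ and fits the remaining examples is at most $(1-\tau)^{n-O(m)}$. A union bound, as in~\cite{lw}, and integration over $\tau$ finish the proof.
\end{proof}

\section{Proofs for General VC Classes}\label{app:vc}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A finite block.}
Let $K$ be a multiple of $2^d$. Give each index $i\in[K]$ a code $s(i)\in\{\pm1\}^d$, using all codes equally often. For $l\in[d]$ and $y\in\{\pm1\}$, let $W_{l,y}=\{i:s_l(i)=-y\}$.

For each triple $(l,y,A)$ with $A\subseteq W_{l,y}$, take a closed interval of length $2\epsilon$ with center $x_{l,y,A}$. The intervals are disjoint, except that for each $l$ the two intervals with $A=W_{l,y}$ share an endpoint $z_l$. In the interior of the interval of $(l,y,A)$, away from the center, mark one point for each nonempty $J\subseteq A$ with $|J|<2^d$.

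The hypothesis $h_i$ equals $s_l(i)$ at $z_l$. On the rest of the interval of $(l,y,A)$, it equals $-y$ at the marked points with $i\in J$, and $y$ everywhere else. Outside the intervals it equals $+1$.

At each point of a shattered set of size $d+1$, both labels must be taken by at least $2^d$ hypotheses. Only $z_1,\dots,z_d$ can have this property. So the block has VC dimension at most $d$.

Consider fewer than $2^d$ hypotheses, with index set $I$. At the center $x_{l,y,A}$ they all output $y$. As $z$ ranges over the interval, the set of those that output $-y$ ranges over exactly the subsets of $I\cap A$. This remains true if the interval contains $z_l$, where that set is $I\cap W_{l,y}=I\cap A$. Hence
\begin{equation}\label{eq:view}
\text{the view of }(x_{l,y,A},y)\text{ depends only on }(y,I\cap A).
\end{equation}

\paragraph{The class.}
Place one block for each $K$ in disjoint regions of $\R$. Add one more block, made of $d$ disjoint intervals of length $2\epsilon$ and the $2^d$ hypotheses that are constant on each of them. Choose a default hypothesis in every block. A member of $\cH$ uses an arbitrary hypothesis in one block and the defaults in all the others.

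A shattered set cannot meet two blocks, since no member of $\cH$ differs from the default in both. So $\cH$ has VC dimension $d$. It suffices to prove the three terms of the lower bound separately.

\paragraph{The terms $\Delta$ and $d/n_\cS$.}
Use the extra block, with independent uniform labels. First let $\cS$ be concentrated on one center, and let $\cT$ move mass $\Delta$ to another. Every discrepancy is then at most $\Delta$, and the expected error is at least $\Delta/2$.

Next let $\beta=\min\{1,(d-1)/(2n_\cS)\}$. Let $\cS=\cT$ put mass $\beta/(d-1)$ on each of $d-1$ centers, and the remaining mass on the last one. Each of the $d-1$ centers is missing from the source sample with probability at least $1/2$. The expected error is therefore at least $\beta/4$.

\paragraph{The term $d/n_\cT$: the domains.}
Let $\pi'=\frac12\delta_1+\frac12\mathrm{Unif}[0,1]$. Gaussian quadrature for $\pi'$ gives a finitely supported distribution $\pi$ on the open interval $(0,1)$ with the same first $2^d$ moments. Let $p_{\max}<1$ be its largest atom. Put $\alpha=\min\{1,d/(2n_\cT)\}$, and fix $\theta\in[K]$.

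With probability $1-\alpha$, both domains output $(x_{1,+1,\emptyset},+1)$. Otherwise they draw $l$ and $y$ uniformly, and then a number $p$. They put each member of $W_{l,y}\setminus\{\theta\}$ in $A$ independently with probability $p$, and output $(x_{l,y,A},y)$. The source always draws $p$ from $\pi$. The target draws it from $\pi'$ if $y=s_l(\theta)$, and from $\pi$ otherwise.

The hypothesis $h_\theta$ has zero robust risk on both domains, because $\theta\notin A$. In particular, $A=W_{l,y}$ forces $s_l(\theta)=y$. Given $(l,y,p)$, the probability of each value of $I\cap A$ is a polynomial in $p$ of degree at most $|I|$. By~\eqref{eq:view} and the matching of moments, $\disc_{2^d-1}(\cS,\cT)=0$.

For each $l$, the target gives mass at least $\alpha/(4d)$ to the example with $y=s_l(\theta)$ and $A=W_{l,y}$. Its interval contains $z_l$. So every classifier $f$ satisfies
\begin{equation}\label{eq:bits}
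\rR_\cT(f)\ge\frac\alpha{4d}\,\#\{l:f(z_l)\ne s_l(\theta)\}.
\end{equation}

\paragraph{The term $d/n_\cT$: the code is hidden.}
Draw $\theta$ uniformly, and let $s=s(\theta)$. We compare the real experiment with an ideal one, which is the same except that $\theta$ is not excluded from the sets $A$. The ideal experiment depends on $\theta$ only through $s$.

Condition on $s$ and on all random choices in the two samples other than the sets $A$. For an index $i$ with code $s$, let $E_i$ be the event that $i$ lies in none of the sampled sets. In the ideal experiment, these $K/2^d$ events are independent and have a common probability $\rho$. Whenever such an index is eligible for $A$, we have $y=-s_l$, so $p$ was drawn from $\pi$. Thus $\rho\ge(1-p_{\max})^{n_\cS+n_\cT}$.

The real experiment with $\theta=i$ is the ideal one conditioned on $E_i$. After averaging over $\theta$, its density with respect to the ideal experiment is the average of the variables $\mathbf 1_{E_i}/\rho$. This average has mean one and variance at most $2^d/(K\rho)$. For large $K$, the two joint laws of $s$ and the data are therefore within $1/8$ in total variation.

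In the ideal experiment, the bit $s_l$ affects only the target draws that use $l$. With probability at least $1/2$ there are none. So $\hat f(z_l)\ne s_l$ with probability at least $1/4$ in the ideal experiment, and at least $1/8$ in the real one. By~\eqref{eq:bits}, $\E\,\rR_\cT(\hat f)\ge\alpha/32$ for some $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

The next lemma says that if no single perturbation fools much of the bag, then $2^d$ random members can rarely be fooled together. This holds even though the perturbation is chosen after they are drawn. The proof uses the box-counting argument of Erd\H{o}s~\cite{erdos}.

\begin{lemma}\label{lem:box}
Let $\cH$ have VC dimension at most $d$, let $r=2^d$, and let $\mu$ be a finitely supported distribution on $\cH$. Let $q_\mu(x,y)$ be the probability that $r$ independent draws from $\mu$ all output $-y$ at some common point of $B(x)$. Then
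\[
a_\mu(x,y)^r\le q_\mu(x,y)\le\big((d+1)\,r\,a_\mu(x,y)\big)^{2^{-r}}.
\]
\end{lemma}

\begin{proof}
Write $a$ and $q$ for the two quantities. The first inequality follows by fixing a point that attains $a$.

For the second, call an $r$-tuple \emph{fooled} if its members err at a common point of $B(x)$. Fix one such point for each fooled tuple. Index the $r$ coordinates by the vectors $v\in\{0\}\times\{0,1\}^d\subset\{0,1\}^{d+1}$. For each $v$, draw $h_v^0$ and $h_v^1$ from $\mu$, all independently. Let $E$ be the event that all $2^r$ tuples obtained by choosing one of $h_v^0,h_v^1$ for each $v$ are fooled. Applying the Cauchy--Schwarz inequality once in each coordinate gives $\Prob(E)\ge q^{2^r}$.

For $l\in[d+1]$, let $z_l$ be the point fixed for the tuple $(h_v^{v_l})_v$, whenever that tuple is fooled. Each $h_v^{1-v_l}$ is independent of this tuple. So the probability that $z_l$ is defined and $h_v^{1-v_l}$ errs at $z_l$ is at most $a$. There are $(d+1)r$ such events.

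Suppose that $E$ holds and none of these events does. Then $h_v^1$ errs at $z_l$ exactly when $v_l=1$, and $h_v^0$ errs at $z_l$ exactly when $v_l=0$. The vectors $v$ and their complements exhaust $\{0,1\}^{d+1}$. So $z_1,\dots,z_{d+1}$ are shattered, which is impossible. Hence $\Prob(E)\le(d+1)ra$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\mu$ be the bag of the source sample. Integrating Lemma~\ref{lem:bag} with $\eta=0$ gives $\E\,\E_\cS a_\mu\le C\sqrt{d/n_\cS}$.

For the first part, let $r=2^d$, and let $\hat f$ be the majority vote of $\mu$. Whether a tuple is fooled on an example is determined by its view. So for each $\mu$,
\[
\rR_\cT(\hat f)\le\cT\{a_\mu\ge1/2\}\le2^r\,\E_\cT q_\mu\le2^r\big(\disc_r(\cS,\cT)+\E_\cS q_\mu\big).
\]
By Lemma~\ref{lem:box} and Jensen's inequality,
\[
\E\,\E_\cS q_\mu\le\big(C(d+1)r\sqrt{d/n_\cS}\big)^{2^{-r}}.
\]
This proves the claim with $c_d=2^{-r-1}$.

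For the second part, replace $\mu$ by the list given by Lemma~\ref{lem:facts}(c), and let $\hat f$ be its majority vote. It is robustly correct wherever $a_\mu<1/4$. So $\E\,\rR_\cS(\hat f)\le Cd/n_\cS$ by Lemma~\ref{lem:bag}. Its robust loss is determined by the view of at most $C2^d$ hypotheses. Hence $\rR_\cT(\hat f)\le\rR_\cS(\hat f)+\disc_r(\cS,\cT)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unlabeled}}\label{app:unlabeled}

We may assume that $n_\cS\ge3$ and $n_\cT\ge1$. Write $\Delta=\disc_{\HDH}(\cS,\cT)$. Let $g$ be the majority of three hypotheses $h_1,h_2,h_3\in\cH$, fitted to the clean source sample as in Lemma~\ref{lem:facts}(d).

On both domains, $y=h^*(x)$ almost surely. So the indicator that $h_i$ and $h_j$ both err at $x$ equals
\[
\tfrac12\big(\mathbf 1\{h_i\ne h^*\}+\mathbf 1\{h_j\ne h^*\}-\mathbf 1\{h_i\ne h_j\}\big).
\]
Its mean under $\cS$ is at most $\cR_\cS(g)$, and its mean under $\cT$ is larger by at most $3\Delta/2$. Summing over the three pairs gives $\cR_\cT(g)\le3\cR_\cS(g)+9\Delta/2$. Thus $\E\,\cR_\cT(g)\le C(\Delta+d/n_\cS)$.

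Now condition on $g$, and let $\cT'$ be the law of $(x,g(x))$ for $x$ drawn from the target. Label the target sample with $g$, and let $\hat f$ be the majority vote of its bag. Since $\rR_{\cT'}(h^*)\le\cR_\cT(g)$, Lemma~\ref{lem:bag} with $\tau=1/2$ gives
\[
\E\big[\rR_{\cT'}(\hat f)\mid g\big]\le4\cR_\cT(g)+Cd/n_\cT .
\]
Finally, $\rR_\cT(\hat f)\le\rR_{\cT'}(\hat f)+\cR_\cT(g)$. Taking expectations completes the proof. \qed

\end{document}
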